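\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\title{Convex Relaxation for Least Squares:\\ Larger Class or Lower Risk?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Least squares over a convex class needs no tuning, but its risk can exceed the minimax risk by a factor polynomial in the dimension. We ask whether this can always be repaired by changing nothing except the set over which the fit is computed, and we treat that set as an object to be designed. In the Gaussian sequence model, we prove that every closed convex class $K$ is contained in a closed convex class $L$ whose least squares estimator attains the minimax risk of $K$ up to a universal constant. The same $L$ works at every noise level, so the estimator has no penalty and no tuning parameter. The construction uses optimal transport to place every signal near a part of the boundary of $L$ that absorbs the noise. We also show that the local entropy of a convex set bounds its global entropy once a subspace of comparable dimension is removed. This proves a conjecture of Neykov on linear projection estimators over type-2 bodies.
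\end{abstract}

\section{Introduction}

Least squares, or empirical risk minimization with the square loss, is the default way to fit a convex class of functions. It is a convex program, it is stable under perturbations of the data, and it does not need to know the noise level. It is not always minimax optimal. Birg\'e and Massart \cite{BM} showed that it can fail on large classes, and it fails on a class as natural as the convex functions of five variables \cite{KGGS}. Chatterjee \cite{Cha} gave a convex set in $\RR^n$ on which it loses a factor of order $\sqrt n$, and asked for a general estimator that is minimax up to a universal constant. Neykov \cite{Ney1} supplied one, by replacing least squares with a search through successively finer packings. This leaves open whether least squares has to be replaced at all. Can it always be made optimal by running it over a \emph{larger convex class}? Zhang \cite{Zha} showed that it can, up to a logarithmic factor, for linear images of the $\ell_1$ ball, using a class that depends on the noise level.

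Our approach comes from the work of Ahmadi, Blum, Xu and Yao \cite{ABXY} on content moderation. In their model a trend displaces a user's content, and the user's best response is the Euclidean projection of the displaced point onto a convex benign region. The platform designs this region to reduce the squared distance between the response and the original content. Their main insight is that a good region has much of the content near its boundary. If the trend is replaced by Gaussian noise, the best response becomes the least squares estimator and the distortion becomes its loss. The displacement now has a random direction, so being near the boundary is not enough. The boundary near \emph{every} signal must have a normal close to \emph{most} noise vectors. We show that such a region always exists, and that it need not exclude any signal.

\subsection{Our Results and Contributions}

\textbf{An optimal relaxation for every convex class.} For each closed convex $K\subseteq\RR^n$ we construct one closed convex $L\supseteq K$ such that least squares over $L$ is minimax optimal on $K$, up to a universal constant, at all noise levels at once (Theorem~\ref{thm:main}). We assume no symmetry, boundedness or regularity of the entropy, and we lose no logarithmic factor.

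\textbf{From local to global entropy.} A convex set with local entropy $k$ at a given scale is approximated at that scale by $e^{O(k)}$ translates of a single subspace of dimension $O(k)$ (Theorem~\ref{thm:split}). One consequence is the conjecture in \cite[Remark 2.3]{Ney2} (Corollary~\ref{cor:type}).

\textbf{Conceptual contribution.} The suboptimality of least squares on a convex class can be removed by adding hypotheses. A single convex set can act as a different regularizer at each noise level, and the noise itself selects the right one.

\subsection{Related Work}

\textbf{Least squares and minimax rates.} Minimax rates are classically described by metric entropy \cite{YB}, and for convex sets exactly by local entropy \cite{Ney1}. Prasadan and Neykov \cite{PN} study when least squares over $K$ attains this rate. Kur, Putterman and Rakhlin \cite{KPR} show that any failure is due to bias. Our result removes the excess bias through the choice of the constraint.

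\textbf{Convex relaxations.} Chandrasekaran and Jordan \cite{CJ} relax a constraint to save computation, at a statistical cost. Al-Ghattas \cite{AlG} shows by example that relaxing can also lower the risk. The closest earlier result is the projected nearest neighbor estimator of \cite{Zha}, whose worst-case risk is studied further in \cite{PNN}. For convex $K$ it is least squares over $K+E$, where the subspace $E$ is tuned to the noise level. Section~\ref{sec:tradeoff} gives a class on which every relaxation of that form loses a polynomial factor. We know of no earlier general result on optimal relaxations.

\textbf{Borrowed techniques.} Bounding a denoising error by the distance from the noise to a subdifferential is due to Oymak and Hassibi \cite{OH}. Prescribing the sizes of subdifferentials by optimal transport is classical \cite{Bre,AHA}. We also use Dudley's chaining, Talagrand's transport inequality \cite{Tal} and the duality of metric entropy \cite{AMS}. The proof of Theorem~\ref{thm:split} uses Ruzsa's covering argument \cite{TV}, Maurey's sampling argument, and the Gaussian linearization behind Pisier's $K$-convexity estimate \cite{Pis}. Its determinant potential is inspired by Milman's ellipsoid \cite{Pis} and by stable lattices \cite{RS}.

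\section{Problem Setting}

Let $B$ be the Euclidean unit ball of $\RR^n$, let $\gamma$ be the standard Gaussian measure, and let $g\sim\gamma$. We write $P_E$ for the orthogonal projection onto a subspace $E$. The letters $C,c$ denote positive universal constants, and $a\lesssim b$ means $a\le Cb$.

\noindent{\bf Signal and noise:} We observe $y=\theta+\sigma g$, where $\theta$ belongs to a known nonempty closed convex set $K\subseteq\RR^n$ and $\sigma>0$ is unknown. This is regression with a fixed design, where $K$ consists of the value vectors of a convex function class. The minimax risk is
\[
M(K,\sigma)=\inf_{\tilde\theta}\ \sup_{\theta\in K}\EE\|\tilde\theta(y)-\theta\|^2,
\]
where the infimum is over all estimators, including those that use $\sigma$.

\noindent{\bf The least squares response:} For a closed convex set $L$, the least squares estimator is the Euclidean projection $\hat\theta=\Pi_L(y)$. The following standard bounds describe its error.

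\begin{proposition}\label{prop:basic}
For every value of $g$ and every $p\in L$:
\begin{enumerate}
\item $\|\hat\theta-\theta\|^2\le\|p-\theta\|^2+2\sigma\ip{g}{\hat\theta-p}$.
\item If $v$ is an outer normal of $L$ at $p$, then $\|\hat\theta-\theta\|^2\le\|p-\theta\|^2+\sigma^2\|g-v\|^2$.
\item If $\theta\in L$, then $\|\hat\theta-\theta\|\le\sigma\|g\|$.
\end{enumerate}
\end{proposition}

Item 3 corresponds to the observation in \cite{ABXY} that moderation never increases distortion. Item 2 is the boundary principle in our setting: noise is harmless if it is close to a normal at some point near the signal. Appendix~\ref{app:basic} contains the proof.

\section{The Relaxation, the Risk, and their Trade-off}\label{sec:tradeoff}

\begin{definition}
A \emph{relaxation} of $K$ is a closed convex set $L$ with $K\subseteq L\subseteq\RR^n$. Its risk on $K$ is
\[
R(L;K,\sigma)=\sup_{\theta\in K}\EE\|\Pi_L(\theta+\sigma g)-\theta\|^2 .
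\]
\end{definition}

A larger set can fit more noise, but it can also fit noise more evenly. As a toy model, take $\sigma=1$ and $h=n^{1/4}/2$, let $B_1$ be the $\ell_1$ unit ball, and let $K=\conv(B\cup hB_1)$. This is a ball with $2n$ spikes. The ball correlates with the noise much better than a spike does, so least squares moves a signal from the tip of a spike to the ball. Adding a subspace does not help, whereas attaching the same ball to every spike does. Indeed, for large $n$ (Appendix~\ref{app:basic}),
\begin{equation}\label{eq:toy}
R(K+E;K,1)\gtrsim\sqrt n\ \text{ for every subspace }E,\qquad R(hB_1+B;K,1)\lesssim n^{1/4}\sqrt{\log n}.
\end{equation}

A general class can be uneven in this way at many scales. The repairs then compete, because material added for one noise level remains in the set at all the others. Our main result is that they can be reconciled.

\begin{theorem}\label{thm:main}
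There is a universal constant $C$ such that, for every $n$, every nonempty closed convex $K\subseteq\RR^n$ has a relaxation $L$ with
\[
R(L;K,\sigma)\le C\,M(K,\sigma)\qquad\text{for all }\sigma>0 .
\]
If $K$ is compact, then $L$ can be taken compact.
\end{theorem}

The guarantee extends to high probability and to misspecified signals, since $\Pi_L$ and $I-\Pi_L$ are $1$-Lipschitz. By Gaussian concentration, for every $\theta\in\RR^n$, with probability at least $1-\delta$,
\[
\|\Pi_L(y)-\theta\|\le\dist(\theta,K)+\sqrt{C\,M(K,\sigma)}+\sigma\sqrt{2\log(1/\delta)}.
\]
We first derive a usable lower bound on $M(K,\sigma)$, and then build a relaxation that matches it.

\section{Learnability of General Convex Classes}\label{sec:split}

Call a set \emph{$r$-separated} if its pairwise distances exceed $r$. Let $H(S,r)$ be the logarithm of the largest size of an $r$-separated subset of $S$. The minimax risk controls only the local entropy
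\[
h_K(\eps)=\sup_{x\in K}H\big(K\cap(x+\eps B),\,\eps/9\big).
\]
The global entropy $H(K,\eps)$ can be much larger, as it is for a large ball of low dimension. For convex sets, one low-dimensional subspace accounts for the whole difference.

\begin{theorem}\label{thm:split}
For every compact convex $K$ and every $\eps>0$, there are a finite set $T\subseteq K$ and a subspace $E$ such that
\[
K\subseteq T+E+\eps B,\qquad \log|T|+\dim E\lesssim h_K(\eps).
\]
\end{theorem}

The proof (Appendix~\ref{app:split}) shows that removing $O(k)$ dimensions and enlarging the scale by a constant factor reduces a suitable version of the local entropy from $k$ to $k/2$. Iterating this step removes a geometric series of dimensions.

\begin{definition}
For an integer $k\ge0$, let $e_k$ be the infimum of all $\eps$ such that $K\subseteq T+E+\eps B$ for some $T\subseteq K$ with $\log|T|\le k$ and some subspace $E$ with $\dim E\le k$.
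\end{definition}

\begin{proposition}\label{prop:lower}
For every compact convex $K$ and every $\sigma>0$, we have $\min_{k\ge0}(e_k^2+\sigma^2k)\lesssim M(K,\sigma)$.
\end{proposition}

The gap between local and global entropy is the obstacle named in \cite[Remark 2.3]{Ney2}. There Neykov conjectures that linear projection estimators are minimax over a symmetric convex body $K$, up to a polynomial in the type-2 constant $T_2(K)$ of its norm. Let $d_j(K)=\min_{\dim E\le j}\max_{x\in K}\dist(x,E)$. The best projection estimator has worst-case risk $\min_j(d_j(K)^2+\sigma^2j)$, so the following corollary proves the conjecture.

\begin{corollary}\label{cor:type}
Every symmetric convex body $K$ satisfies $\min_j(d_j(K)^2+\sigma^2j)\lesssim T_2(K)^2M(K,\sigma)$.
\end{corollary}

\section{Construction of Optimal Relaxations}\label{sec:construct}

In this section $K$ is compact and has nonempty interior. The general case reduces to this one. All proofs are in Appendix~\ref{app:construct}.

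\subsection{A hierarchy of approximations}

We first select a sequence of resolutions that contains a good choice for every $\sigma$.

\begin{lemma}\label{lm:levels}
There are an integer $m\ge0$, integers $1=k_0\le\dots\le k_{m+1}=n$, and numbers $\diam K=\eps_0>\dots>\eps_{m+1}=0$ with the following properties.
\begin{enumerate}
\item $k_{l+1}\ge2k_l$ for $l<m$, and $\eps_{l+1}\le\eps_l/2$ for $l\le m$.
\item There are nested finite sets $T_l\subseteq K$ and nested subspaces $E_l$, with $|T_0|=1$, $E_0=\{0\}$ and $E_{m+1}=\RR^n$, such that $\log|T_l|\le2k_l$, $\dim E_l\le2k_l$ and $K\subseteq T_l+E_l+\eps_lB$.
\item There are subspaces $\{0\}=G_{-1}\subseteq G_0\subseteq\dots\subseteq G_m=\RR^n$, with $\dim G_l=k_{l+1}$ for $l\ge0$, such that $\|P_{G_{m-1}}x\|\le\|x\|/2$ for all $x\in T_m-T_m+E_m$.
\item For every $\sigma>0$, $\ \min\big\{\eps_0^2,\ \min_{0\le l\le m+1}(\eps_l^2+\sigma^2k_l)\big\}\lesssim M(K,\sigma)$.
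\end{enumerate}
\end{lemma}

For each $\theta\in K$ and $0\le l\le m+1$, fix $\theta_l\in T_l+E_l$ with $\|\theta-\theta_l\|\le\eps_l$. Thus $\theta_0$ does not depend on $\theta$, and $\theta_{m+1}=\theta$. For $l\le m$, put
\[
S_l=\{\theta_j:\theta\in K,\ j\le l\},\qquad \tau_l=\eps_l\sqrt{k_{l+1}},\qquad \Gamma_l=\sum_{i=l}^m\tau_i .
\]
Refining an approximation from level $l$ to level $l+1$ can raise its correlation with $g$ by about $\tau_l$.

\subsection{Boundary placement by optimal transport}

We next seek convex functions whose subdifferential at every point of $S_l$ is close to the noise. Transporting the noise onto the signals has this effect. We write $\nu\le e^a\gamma$ for an inequality between measures.

\begin{lemma}\label{lm:transport}
Let $f$ be a finite convex function on a Euclidean space. Suppose that $V\in\partial f(X)$ almost surely, where $V$ has law $\nu\le e^a\gamma$ and $X$ has law $\mu$. If $\lambda\le e^b\mu$ is a probability measure supported on an affine subspace of dimension $d$, then
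\[
\int\EE\dist^2(g,\partial f(x))\,d\lambda(x)\le3d+4(a+b).
\]
\end{lemma}

The bound depends only on the dimension of the affine subspace, and not on its extent. Averaging $f$ along the subspaces $E_l$ turns this average bound into a bound at every point. Blending several transports then makes the resulting functions change slowly from level to level.

\begin{proposition}\label{prop:heights}
There are finite convex functions $F_0,\dots,F_m$ on $\RR^n$ such that:
\begin{enumerate}
\item $\EE\dist^2(g,\partial F_l(x))\lesssim k_l$ for all $l\le m$ and $x\in S_l$.
\item $|F_{l+1}(x')-F_l(x)|\lesssim\tau_l$ whenever $l<m$, $x\in S_l$, $x'\in S_{l+1}$ and $\|x-x'\|\le2\eps_l$.
\item $|F_m(x)|\lesssim\tau_m$ for all $x\in S_m$.
\end{enumerate}
\end{proposition}

\subsection{One convex set for all noise levels}

We store the successive differences of these functions as radii of balls. Set $F_{m+1}=0$, let $a_i=\EE\|P_{G_i}g\|\ge\sqrt{k_{i+1}/2}$, and let $A$ be a sufficiently large universal constant. Write $i\wedge j=\min\{i,j\}$. For $\eta\in K$, $0\le j\le m+1$ and $0\le i\le m$, define
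\begin{equation}\label{eq:radii}
r_i(\eta,j)=\frac{F_{i+1}(\eta_{(i+1)\wedge j})-F_i(\eta_{i\wedge j})+A\tau_i\,(1+\II[i\ge j])}{a_i}.
\end{equation}
Proposition~\ref{prop:heights} gives $0\le r_i(\eta,j)\le5A\eps_i$. The relaxation is
\begin{equation}\label{eq:L}
L=\overline{\conv}\ \bigcup_{\eta\in K}\ \bigcup_{j=0}^{m+1}\Big(\eta_j+\sum_{i=0}^m r_i(\eta,j)\,(B\cap G_i)\Big).
\end{equation}
It does not depend on $\sigma$. It contains $K$, by the terms with $j=m+1$, and its diameter is $O(\eps_0)$.

\begin{proposition}\label{prop:risk}
For all $0\le l\le m+1$ and all $\sigma>0$, we have $R(L;K,\sigma)\lesssim\eps_l^2+\sigma^2k_l$.
\end{proposition}

To see the mechanism, fix $l\le m$. The balls with $i<l$ span at most $k_l$ dimensions, so they cost $O(\sigma^2k_l)$. The balls with $i\ge l$ have total radius $O(\eps_l)$. Their best correlation with $g$ is within $O(\eps_l)$, in expectation, of
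\begin{equation}\label{eq:telescope}
\sum_{i=l}^m r_i(\eta,j)\,a_i=2A\Gamma_l-F_l(\eta_{l\wedge j})-A\sum_{l\le i<j}\tau_i .
\end{equation}
The first term is common to all points. The second acts as the penalty $F_l$. The third cancels whatever a point could gain by being finer than level $l$. This identity holds for every $l$, which is why one set serves every noise level. Theorem~\ref{thm:main} then follows from Proposition~\ref{prop:risk} and item 4 of Lemma~\ref{lm:levels}.

\section{Conclusion}

We treated the constraint set of least squares as a design variable and showed that, for every convex class, one relaxation attains the minimax rate at all noise levels. The result is an existence theorem and gives no efficient way to build $L$. Neykov \cite{Ney2} gives evidence that no polynomial-time estimator is minimax on all convex bodies. Our guarantee concerns Gaussian noise and signals in or near $K$. It remains open whether $L$ can be chosen so that the same bound holds for all signals in $L$, and whether an analogue holds under random design.

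\begin{thebibliography}{99}
\bibitem{ABXY} S. Ahmadi, A. Blum, H. Xu and F. Yao. Strategic filtering for content moderation: Free speech or free of distortion? arXiv:2507.20061, 2025.
\bibitem{AlG} O. Al-Ghattas. Risk reversal for least squares estimators under nested convex constraints. arXiv:2601.16041, 2026.
\bibitem{AMS} S. Artstein, V. Milman and S. J. Szarek. Duality of metric entropy. \emph{Ann. of Math.}, 2004.
\bibitem{AHA} F. Aurenhammer, F. Hoffmann and B. Aronov. Minkowski-type theorems and least-squares clustering. \emph{Algorithmica}, 1998.
\bibitem{BM} L. Birg\'e and P. Massart. Rates of convergence for minimum contrast estimators. \emph{Probab. Theory Related Fields}, 1993.
\bibitem{Bre} Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.}, 1991.
\bibitem{CJ} V. Chandrasekaran and M. I. Jordan. Computational and statistical tradeoffs via convex relaxation. \emph{PNAS}, 2013.
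\bibitem{Cha} S. Chatterjee. A new perspective on least squares under convex constraint. \emph{Ann. Statist.}, 2014.
\bibitem{KGGS} G. Kur, F. Gao, A. Guntuboyina and B. Sen. Convex regression in multidimensions: Suboptimality of least squares estimators. arXiv:2006.02044.
\bibitem{KPR} G. Kur, E. Putterman and A. Rakhlin. On the variance, admissibility, and stability of empirical risk minimization. arXiv:2305.18508.
\bibitem{Ney1} M. Neykov. On the minimax rate of the Gaussian sequence model under bounded convex constraints. \emph{IEEE Trans. Inform. Theory}, 2023.
\bibitem{Ney2} M. Neykov. Polynomial-time near-optimal estimation over certain type-2 convex bodies. arXiv:2512.22714.
\bibitem{OH} S. Oymak and B. Hassibi. Sharp MSE bounds for proximal denoising. \emph{Found. Comput. Math.}, 2016.
\bibitem{Pis} G. Pisier. \emph{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge, 1989.
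\bibitem{PN} A. Prasadan and M. Neykov. Some facts about the optimality of the LSE in the Gaussian sequence model with convex constraint. arXiv, 2024.
\bibitem{RS} O. Regev and N. Stephens-Davidowitz. A reverse Minkowski theorem. \emph{Ann. of Math.}, 2024.
\bibitem{Tal} M. Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 1996.
\bibitem{TV} T. Tao and V. Vu. \emph{Additive Combinatorics}. Cambridge, 2006.
\bibitem{Vil} C. Villani. \emph{Topics in Optimal Transportation}. AMS, 2003.
\bibitem{YB} Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.}, 1999.
\bibitem{Zha} L. Zhang. Nearly optimal minimax estimator for high-dimensional sparse linear regression. \emph{Ann. Statist.}, 2013.
\bibitem{PNN} Sharp worst-case minimax risk bounds for projected nearest neighbor estimator. arXiv:2612.45530.
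\end{thebibliography}

\newpage
\appendix
\begin{center}
\textbf{\Large Appendix to \textit{Convex Relaxation for Least Squares: Larger Class or Lower Risk?}}
\end{center}

\section{Proofs of Proposition \ref{prop:basic} and Eq.~\eqref{eq:toy}}\label{app:basic}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
The projection satisfies $\ip{y-\hat\theta}{p-\hat\theta}\le0$, which rearranges to
\[
\|\hat\theta-\theta\|^2+\|\hat\theta-p\|^2\le\|p-\theta\|^2+2\sigma\ip{g}{\hat\theta-p}.
\]
This gives item 1. For item 2, $\ip{v}{\hat\theta-p}\le0$, so the last term is at most $\sigma^2\|g-v\|^2+\|\hat\theta-p\|^2$. Item 3 is the case $p=\theta$, $v=0$.
\end{proof}

\begin{proof}[Proof of Eq.~\eqref{eq:toy}]
Let $P=P_{E^\perp}$, so that $\Pi_{K+E}(y)=P_Ey+\Pi_{PK}(Py)$. The risk is at least $\dim E$, so assume $\dim E\le n/4$. Then some vertex $\theta$ of $hB_1$ has $\|P\theta\|^2\ge3h^2/4$. With probability tending to one, $\|Py\|\ge\sqrt n/2$ and $\|Py\|_\infty\le h+2\sqrt{\log n}$, so that $h\|Py\|_\infty\le\|Py\|$. In that case $Py$ is an outer normal of $PK$ at $Py/\|Py\|$, which is therefore the projection. The error is then at least $\|P\theta\|-1\gtrsim n^{1/4}$.

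For the second bound, $\Pi_{hB_1+B}(y)$ is within distance $1$ of $\Pi_{hB_1}(y)$, and each $\theta\in K$ is within distance $1$ of some $\theta'\in hB_1$. Proposition~\ref{prop:basic} gives $\|\Pi_{hB_1}(\theta'+g)-\theta'\|^2\le4h\|g\|_\infty$, whose expectation is $O(h\sqrt{\log n})$.
\end{proof}

\section{Standard Tools}

Besides Fano's inequality and the minimax theorem, we use the following results.
\begin{itemize}
\item[(T1)] \emph{Gaussian concentration.} If $\varphi$ is $1$-Lipschitz, then $\mathrm{Var}\,\varphi(g)\le1$ and $\Pr(\varphi(g)\ge\EE\varphi(g)+t)\le e^{-t^2/2}$.
\item[(T2)] \emph{Talagrand \cite{Tal}.} Every probability measure $\nu$ has a coupling $(V,g)$ with $\gamma$ such that $\EE\|V-g\|^2\le2\KL(\nu\|\gamma)$. Note that $\nu\le e^a\gamma$ implies $\KL(\nu\|\gamma)\le a$.
\item[(T3)] \emph{Sudakov.} For finite $Z$, $H(Z,t)\lesssim t^{-2}(\EE\max_{z\in Z}\ip gz)^2$.
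\item[(T4)] \emph{Anderson.} If $S$ is symmetric and convex, then $\gamma(x+S)\le\gamma(S)$ for all $x$.
\item[(T5)] \emph{Entropy duality \cite{AMS}.} If a symmetric convex body $Q$ is covered by $N$ translates of $\eps B$, then $B$ is covered by at most $N^C$ translates of $\{v:\max_{q\in Q}\ip vq\le C\eps\}$.
\item[(T6)] \emph{Optimal transport \cite[Chapter 2]{Vil}.} Compactly supported probability measures $\nu,\mu$ have a coupling $(V,X)$ with $V\in\partial f(X)$ almost surely, where $f$ is finite and is a supremum of affine functions with slopes in the support of $\nu$. This $f$ is Rockafellar's potential for the cyclically monotone support of an optimal coupling.
\item[(T7)] \emph{Random subspaces.} If $G\subseteq\RR^n$ is uniformly random of a given dimension at most $n/64$, and $\|x\|=1$, then $\Pr(\|P_Gx\|>1/4)\le2e^{-cn}$.
\end{itemize}

\section{Omitted Proofs in Section \ref{sec:split}}\label{app:split}

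\subsection{Lemmas used in the proof of Theorem \ref{thm:split}}

In this subsection $Q$ is compact, convex and symmetric about the origin. A \emph{contraction} is a linear map of operator norm at most $1$. Define
\[
\Delta(Q)=\log\min\{|T|:\ Q\subseteq T+(Q+B)/4\}.
\]
Applying a contraction $A$ to this inclusion gives $\Delta(AQ)\le\Delta(Q)$. We also use the elementary bound
\begin{equation}\label{eq:cover}
S\subseteq T+S'+sB\quad\Longrightarrow\quad H(S,t+2s)\le\log|T|+H(S',t).
\end{equation}

\begin{lemma}\label{lm:ruzsa}
\begin{enumerate}
\item For compact convex $K$, $\Delta(K-K)\le2[H(K,1/9)-H(K,1)]$. In particular, $\Delta(Q)\le2[H(Q,1/9)-H(Q,1)]$.
\item If $\Delta(Q)\le k$ and $j\ge1$, then $H(Q,1)\le jk+H(Q,4^{j-1})$ and $H(Q\cap4^jB,2)\le(j+2)k$.
\end{enumerate}
\end{lemma}

\begin{proof}
For item 1, let $W=(K-K+B)/8$, and let $T\subseteq K$ be maximal subject to $t-t'\notin W$ for $t\ne t'$. Then $K\subseteq T+W$, so $K-K\subseteq(T-T)+2W$ and $\Delta(K-K)\le2\log|T|$. If $S\subseteq K$ is $1$-separated, the $|T||S|$ points $(8t+s)/9\in K$ are $1/9$-separated. Hence $\log|T|\le H(K,1/9)-H(K,1)$. The second claim follows from $\Delta(Q)\le\Delta(2Q)=\Delta(Q-Q)$.

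For item 2, iterating the definition of $\Delta$ gives $Q\subseteq T'+4^{-j}Q+B/3$ with $\log|T'|\le jk$. Eq.~\eqref{eq:cover} with $t=s=1/3$ gives the first bound. Next, let $X\subseteq Q$ be $4^{j+1}$-separated and let $Z\subseteq Q\cap4^jB$ be $2$-separated. The $|X||Z|$ midpoints $(x+z)/2\in Q$ are $1$-separated. Thus $H(Q\cap4^jB,2)\le H(Q,1)-H(Q,4^{j+1})\le(j+2)k$.
\end{proof}

\begin{lemma}\label{lm:linearize}
Let $Q\subseteq B$, let $1/\delta$ be a positive integer, and let $Z\subseteq Q$ be finite and symmetric with $Q\subseteq Z+\delta B$. Put $\ell=\log|Z|$. There is a subspace $E$ with $\dim E\le8\ell$ such that $H(P_{E^\perp}Z,t)\lesssim\ell\,\delta^{2/3}/t^2$ for all $t>0$.
\end{lemma}

\begin{proof}
Write $\|W\|_{L^2}=(\EE\|W\|^2)^{1/2}$. If a random vector $W$ is jointly distributed with $g$ and takes at most $N$ values, then
\begin{equation}\label{eq:few}
\EE\ip gW\le\sqrt{2\log N}\,\|W\|_{L^2}.
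\end{equation}
Indeed, (T2) gives $\|\EE[g\mid W=w]\|^2\le2\log(1/\Pr(W=w))$. The average of the right side is at most $2\log N$, and Cauchy--Schwarz applies.

Let $X:\RR^n\to\conv Z$ be measurable, and put $\Theta=\EE[X(g)g^\top]$. We claim that
\begin{equation}\label{eq:trace}
\tr\Theta\le\sqrt{2\ell}\,\big(\|\Theta\|_F+4\delta^{1/3}\big).
\end{equation}
Replacing $X$ by its odd part does not change $\Theta$, so assume that $X$ is odd. Let $\rho=\delta^{1/6}$ and $Y=\EE_{g'}X(\rho g+\sqrt{1-\rho^2}\,g')\in\conv Z$, where $g'$ is an independent copy of $g$. This operation multiplies the Hermite component of degree $d$ by $\rho^d$. The linear component of $X$ is $\Theta g$, and its even components vanish. Hence
\[
\EE\ip gY=\rho\tr\Theta,\qquad\|Y\|_{L^2}\le\rho\|\Theta\|_F+\rho^3 .
\]
Given $g$, let $S$ be the average of $1/\delta$ independent $Z$-valued vectors with mean $Y$. Then $S\in Q$ and $\|S-Y\|_{L^2}\le\sqrt\delta=\rho^3$. Let $S'\in Z$ be a function of $S$ with $\|S-S'\|\le\delta\le\rho^3$. The vector $S'$ takes at most $e^\ell$ values, and $S-S'$ takes at most $e^{\ell/\delta}$. By Eq.~\eqref{eq:few},
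\[
\rho\tr\Theta=\EE\ip g{S'}+\EE\ip g{S-S'}\le\sqrt{2\ell}\,(\rho\|\Theta\|_F+3\rho^3)+\delta\sqrt{2\ell/\delta}.
\]
Dividing by $\rho$ proves Eq.~\eqref{eq:trace}.

The matrices $\Theta$ obtained in this way form a bounded convex set. By the minimax theorem and Eq.~\eqref{eq:trace}, some matrix $U$ with $\|U\|_F\le\sqrt{2\ell}$ satisfies
\[
\EE\max_{z\in Z}\ip g{(I-U)z}=\sup_\Theta\tr((I-U)\Theta)\le4\delta^{1/3}\sqrt{2\ell}.
\]
Let $E$ be spanned by the right singular vectors of $I-U$ with singular value below $1/2$. Each such unit vector $x$ has $\|Ux\|\ge1/2$, so $\dim E\le4\|U\|_F^2\le8\ell$. Also $\|P_{E^\perp}x\|\le2\|(I-U)x\|$ for all $x$. Thus $H(P_{E^\perp}Z,t)\le H((I-U)Z,t/2)$, and (T3) finishes the proof.
\end{proof}

\begin{lemma}\label{lm:halve}
There is a universal constant $R\ge2$ such that, if $\Delta(Q)\le k$, then some subspace $E$ with $\dim E\lesssim k$ satisfies $\Delta(P_{E^\perp}Q/R)\le k/2$.
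\end{lemma}

\begin{proof}
If $k<\log2$, then $\Delta(Q)=0$ and $E=\{0\}$ works. Assume $k\ge\log2$. We will fix a large universal integer $j\ge5$, and then a small universal $\lambda>0$. Put $r=4^j$. For invertible contractions $A$, define
\[
J(A)=H(AQ,r/9)+\lambda\log(1/|\det A|)\ge0 .
\]
Choose $A$ with $J(A)\le\inf J+\lambda k$, and put $Q'=AQ$. Then $\Delta(Q')\le k$.

\textbf{Step 1: $\Delta(Q'/r)\le k/2$.} Take a maximal $2$-separated subset of $Q'\cap rB$, and let $Z$ be its union with its negative. Lemma~\ref{lm:ruzsa} gives $\log|Z|\le(j+3)k$. Apply Lemma~\ref{lm:linearize} to $(Q'\cap rB)/r$ and $Z/r$ with $\delta=2/r$. We obtain an orthogonal projection $P'$, with kernel of dimension at most $8(j+3)k$, such that
\[
H(2P'Z,r/25)\le C(j+3)\,4^{-2j/3}k\le k/8 .
\]
The last inequality fixes $j$.

Let $A'=P'+(I-P')/100$, and let $X$ be a maximal $r$-separated subset of $Q'$. Since $Q'\subseteq X+2(Q'\cap rB)$, we have
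\[
A'Q'\subseteq A'X+2P'Z+(4+r/50)B .
\]
As $r/25+2(4+r/50)\le r/9$, Eq.~\eqref{eq:cover} gives $H(A'Q',r/9)\le H(Q',r)+k/8$. Now $J(A)\le J(A'A)+\lambda k$ yields
\[
H(Q',r/9)\le H(Q',r)+k/8+\lambda k\big(8(j+3)\log100+1\big)\le H(Q',r)+k/4 ,
\]
where the last inequality fixes $\lambda$. Item 1 of Lemma~\ref{lm:ruzsa}, applied to $Q'/r$, gives $\Delta(Q'/r)\le k/2$.

\textbf{Step 2: $A$ shrinks few directions.} Let $E$ be spanned by the right singular vectors of $A$ with singular value below $1/2$. The map $A''=A(I+P_E)$ is a contraction, with $|\det A''|=2^{\dim E}|\det A|$ and $\|A''x\|\le2\|Ax\|$. Item 2 of Lemma~\ref{lm:ruzsa}, applied to $18Q'/r$ with two iterations, gives
\[
H(A''Q,r/9)\le H(Q',r/18)\le H(Q',r/9)+2k .
\]
Hence $J(A)\le J(A'')+\lambda k$ implies $\lambda\log2\cdot\dim E\le(2+\lambda)k$.

Finally, $P_{E^\perp}A^{-1}/2$ is a contraction that maps $Q'/r$ onto $P_{E^\perp}Q/(2r)$. So the lemma holds with $R=2r$.
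\end{proof}

\subsection{Proof of Theorem \ref{thm:split}}

\begin{proof}
Rescale so that $\eps=1$, and put $Q=K-K$ and $k=2h_K(1)$. Covering $K$ by the unit balls around a maximal $1$-separated set gives $H(K,1/9)\le H(K,1)+h_K(1)$. So $\Delta(Q)\le k$ by Lemma~\ref{lm:ruzsa}.

Starting from $Q_0=Q$, Lemma~\ref{lm:halve} produces subspaces $E^{(i)}$ and sets $Q_{i+1}=P_{(E^{(i)})^\perp}Q_i/R$ with $\Delta(Q_i)\le2^{-i}k$ and $\dim E^{(i)}\lesssim2^{-i}k$. Let $E=\sum_iE^{(i)}$ and $P=P_{E^\perp}$. Then $\dim E\lesssim k$. Moreover $PQ/R^i=PQ_i$, so $\Delta(PQ/R^i)\le2^{-i}k$. Item 2 of Lemma~\ref{lm:ruzsa} gives
\[
H(PQ,R^i)\le H(PQ,R^{i+1})+C\,2^{-i}k .
\]
Since $PQ$ is bounded, summing over $i\ge0$ gives $H(PK,1)\le H(PQ,1)\lesssim k$. Let $T\subseteq K$ contain one preimage of each point of a maximal $1$-separated subset of $PK$. Then $K\subseteq T+E+B$.
\end{proof}

\subsection{Proofs of Proposition \ref{prop:lower} and Corollary \ref{cor:type}}

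\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Write $M=M(K,\sigma)$. By convexity, $K$ contains two points at distance $t=\min\{\diam K,\sigma\}$. Their observation laws have total variation distance at most $1/2$, so $M\ge t^2/8$. If $M<\sigma^2/8$, then $e_0^2\le(\diam K)^2\le8M$, and $k=0$ works.

Otherwise let $\eps=27\sqrt M$. Consider $N\ge2$ points of $K$ that lie in a ball of radius $\eps$ and are $\eps/9$-separated. Fano's inequality gives
\[
M\ge\frac{9M}{4}\Big(1-\frac{\eps^2/(2\sigma^2)+\log2}{\log N}\Big).
\]
Hence $h_K(\eps)\lesssim M/\sigma^2$. Theorem~\ref{thm:split} now gives an integer $k\lesssim M/\sigma^2$ with $e_k\le\eps$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:type}]
We use Carl's inequality, in the form stated in \cite[Eq.~(1.7)]{Ney2}: if a symmetric convex body $Q$ is covered by $N$ balls of radius $\eps$, then $d_j(Q)\lesssim T_2(Q)N^{1/j}\eps$ for $j\ge1$.

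Let $k$ attain the minimum in Proposition~\ref{prop:lower}. If $k=0$, then $d_0(K)=\diam K/2\le e_0$ and we are done. Otherwise, for any $\eps>e_k$, take $T$ and $E$ as in the definition of $e_k$. The body $P_{E^\perp}K$ is the unit ball of a quotient space, so its type-2 constant is at most $T_2(K)$. It is covered by at most $e^k$ balls of radius $\eps$. Hence $d_{2k}(K)\le d_k(P_{E^\perp}K)\lesssim T_2(K)\,\eps$. Let $\eps\downarrow e_k$ and take $j=2k$.
\end{proof}

\section{Omitted Proofs in Section \ref{sec:construct}}\label{app:construct}

\subsection{Proof of Lemma \ref{lm:levels}}

\begin{proof}
Since $K$ has nonempty interior, $e_k>0$ for $k<n$, while $e_k=0$ for $k\ge n$. Let $c_0\le1/64$ be a small universal constant. Start with $k_0=1$ and $\eps_0=\diam K$. Given level $l$, let $k$ be the least integer with $k\ge2k_l$ and $e_k\le\eps_l/4$. If $k\le c_0n$, set $k_{l+1}=k$ and $\eps_{l+1}=2e_k$. Otherwise stop, and set $m=l$, $k_{m+1}=n$ and $\eps_{m+1}=0$. This gives item 1.

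For item 2, let $T_0$ be any single point of $K$. For $1\le l\le m$, choose a set and a subspace that witness $e_{k_l}<\eps_l$. Replace them by their union and sum with the earlier choices. Since $k_l$ grows geometrically, the stated bounds hold. Put $T_{m+1}=T_m$.

Item 3 is trivial if $m=0$. Otherwise $k_m\le c_0n$, and $T_m-T_m+E_m$ lies in a union of at most $e^{4k_m}$ subspaces of dimension at most $2k_m+1$. Their unit spheres have $1/2$-nets with at most $e^{9k_m}$ points in total. If $c_0$ is small enough, (T7) and a union bound give a subspace $G_{m-1}$ of dimension $k_m$ with $\|P_{G_{m-1}}x\|\le1/4$ at all these points. The norm of $P_{G_{m-1}}$ on each of the subspaces is then at most $1/2$. Choose the remaining $G_l$ as any nested subspaces of the required dimensions.

For item 4, by Proposition~\ref{prop:lower} it suffices to bound the left side by $C(e_k^2+\sigma^2k)$ for every $k\ge0$. If $k=0$, use $\eps_0\le2e_0$. If $k\ge c_0n/2$, use level $m+1$. Otherwise let $l\le m$ be the largest index with $k_l\le k$. If $e_k>\eps_l/4$, use level $l$. If not, then $2k_l\le2k\le c_0n$ and $e_{2k}\le\eps_l/4$. So $l<m$ and $k<k_{l+1}\le2k$, and level $l+1$ works because $\eps_{l+1}\le2e_k$.
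\end{proof}

\subsection{Proof of Lemma \ref{lm:transport}}

\begin{proof}
Reweight the joint law of $(V,X)$ by $(d\lambda/d\mu)(X)$. Now $X$ has law $\lambda$, $V$ has a law $\nu'\le e^{a+b}\gamma$, and still $V\in\partial f(X)$ almost surely. Let $\lambda$ be supported on $x_0+E$ with $\dim E=d$, and put $W=P_EV$.

The point $X-x_0$ maximizes $u\mapsto\ip Wu-f(x_0+u)$ over $E$. It therefore lies in $\partial\psi(W)$, where $\psi$ is the convex conjugate of $f(x_0+\cdot)$ on $E$. The subdifferential of $\psi$ has at most one element outside a Lebesgue-null subset of $E$, and $W$ has a density on $E$. Hence $X=x(W)$ almost surely, for a measurable function $x(\cdot)$.

Let $\nu'_w$ be the conditional law of $P_{E^\perp}V$ given $W=w$. For almost every $w$, it is concentrated on $\{z:w+z\in\partial f(x(w))\}$. Write $\gamma_E$ and $\gamma_{E^\perp}$ for the standard Gaussian measures on the two subspaces. Applying (T2) in $E^\perp$ gives
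\[
\EE\dist^2\big(g,\partial f(x(w))\big)\le d+\|w\|^2+2\KL(\nu'_w\|\gamma_{E^\perp}).
\]
Applying (T2) in $E$ gives $\EE\|W\|^2\le2d+4\KL(\mathrm{law}(W)\|\gamma_E)$. By the chain rule,
\[
\KL(\mathrm{law}(W)\|\gamma_E)+\EE\KL(\nu'_W\|\gamma_{E^\perp})=\KL(\nu'\|\gamma)\le a+b .
\]
Averaging the first display over $W$ proves the lemma.
\end{proof}

\subsection{Proof of Proposition \ref{prop:heights}}

We first fix notation that is also used in the next proof. Let $\pi_l=P_{E_l^\perp}$ and $D_l=T_l-T_l+E_l$. Let $N_l(g)$ be the largest norm of the projection of $g$ onto one of the subspaces $\mathrm{span}(t-t')+E_l$ with $t,t'\in T_l$. Then $N_l$ is $1$-Lipschitz, and (T1) with a union bound gives
\begin{equation}\label{eq:N}
|\ip gx|\le N_l\|x\|\ \text{ for all }x\in D_l,\qquad\EE N_l^2\lesssim k_l\qquad(0\le l\le m+1).
\end{equation}
Define the compact convex set
\[
\Omega=\bigcap_{p=0}^m(K+E_p+11\eps_pB).
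\]
It satisfies $\Omega\subseteq T_p+E_p+12\eps_pB$ for $0\le p\le m+1$. Each point of $S_m$ lies in $K+E_p+\eps_pB$ for every $p\le m$, and $\sum_{j\ge p}\eps_j\le2\eps_p$. Therefore
\begin{equation}\label{eq:Omega}
S_m+\sum_{j<m}5\eps_j(B\cap E_{j+1})\subseteq\Omega .
\end{equation}

\begin{proof}
\textbf{Step 1: the target measure.} Let $U_0,\dots,U_{m-1}$ be independent of each other and of $g$, with $U_j$ uniform on $\eps_j(B\cap E_{j+1})$. Put $U_{<l}=\sum_{j<l}U_j$. For $l\le m$ and $x\in S_l$, let $\lambda_{l,x}$ be the law of $x+U_{<l}$. It is supported on $(x+E_l)\cap\Omega$. We claim that one probability measure $\mu$ on $\Omega$ satisfies
\begin{equation}\label{eq:dominate}
\lambda_{l,x}\le e^{14k_l}\mu\qquad\text{for all }l\le m\text{ and }x\in S_l .
\end{equation}

Write $x=\theta_i$, with $i\le l$, as $\theta_0$ plus the increments $\theta_{(j+1)\wedge i}-\theta_{j\wedge i}$ for $j<l$. The $j$th increment lies in $D_{j+1}$ and has norm at most $2\eps_j$. So it equals $z_j+u_j$, with $z_j\in\pi_{j+1}(T_{j+1}-T_{j+1})$ and $u_j\in2\eps_j(B\cap E_{j+1})$. As $x$ ranges over $S_l$, at most $e^{8k_l}$ sequences $(z_j)_{j<l}$ occur.

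For each sequence that occurs, let $\lambda'$ be the law of $\theta_0+\sum_{j<l}(z_j+3U_j)$. It is supported on $\Omega$ by Eq.~\eqref{eq:Omega}. The law of $u_j+U_j$ is at most $3^{\dim E_{j+1}}$ times the law of $3U_j$, so $\lambda_{l,x}\le3^{4k_l}\lambda'$. Let $\mu$ be a mixture that gives each $\lambda'$ of level $l$ weight at least $2^{-l-1}e^{-8k_l}$. Since $l+1\le k_l$, Eq.~\eqref{eq:dominate} follows.

\textbf{Step 2: the source measures.} Fix $i\le m$. Let $Q=\pi_i(\Omega-\Omega)$, and let $\gamma_i$ be the standard Gaussian measure on $E_i^\perp$. For $s>0$, define the symmetric convex set
\[
\mathcal V(s)=\{v\in E_i^\perp:\ \ip vq\le s\text{ for all }q\in Q\}.
\]
We claim that
\begin{equation}\label{eq:smallball}
\gamma_i(\mathcal V(C\Gamma_i))\ge e^{-Ck_i}.
\end{equation}

For $x,x'\in\Omega$ and $i\le p\le m+1$, choose $x_p,x'_p\in T_p+E_p$ within $12\eps_p$ of $x$ and $x'$. The increments $x_{p+1}-x_p$ and $x'_{p+1}-x'_p$ lie in $D_{p+1}$ and have norm at most $24\eps_p$. Also $\pi_iD_p\subseteq D_p$ for $p\ge i$. So Eq.~\eqref{eq:N} gives, for $q=\pi_i(x-x')$,
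\[
\ip gq\le N_i\,(\|q\|+24\eps_i)+48\sum_{p=i}^m\eps_pN_{p+1}.
\]
By Markov's inequality, with probability at least $1/2$ we have $\ip gq\le C\sqrt{k_i}\,\|q\|+C\Gamma_i$ for all $q\in Q$. Since $Q$ is convex, on this event the minimax theorem gives $u\in E_i^\perp$ with $\|u\|\le C\sqrt{k_i}$ and $\pi_ig-u\in\mathcal V(C\Gamma_i)$.

In $E_i^\perp$, the body $Q+\eps_i(B\cap E_i^\perp)$ is covered by at most $e^{4k_i}$ balls of radius $25\eps_i$. By (T5), the ball of radius $C\sqrt{k_i}$ in $E_i^\perp$ is covered by $e^{O(k_i)}$ translates of $\mathcal V(s)$, for some $s\lesssim\eps_i\sqrt{k_i}\le\Gamma_i$. After increasing $C$, a set of measure at least $1/2$ is thus covered by $e^{O(k_i)}$ translates of $\mathcal V(C\Gamma_i)$. Now (T4) gives Eq.~\eqref{eq:smallball}.

Let $\nu_i$ be $\gamma_i$ conditioned on a compact subset of $\mathcal V(C\Gamma_i)$ that carries at least half of its measure. Then $\nu_i\le e^{O(k_i)}\gamma_i$.

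\textbf{Step 3: transport and averaging.} Apply (T6) in $E_i^\perp$ to $\nu_i$ and the image of $\mu$ under $\pi_i$. Compose the resulting potential with $\pi_i$ to obtain a Lipschitz convex function $f_i$ on $\RR^n$. It is a supremum of affine functions with slopes in $\mathcal V(C\Gamma_i)$. After adding a constant, we therefore have $0\le f_i\le C\Gamma_i$ on $\Omega$.

Let $i\le l\le m$ and $x\in S_l$. Apply Lemma~\ref{lm:transport} in $E_i^\perp$ to the image of $\lambda_{l,x}$ under $\pi_i$, using Eq.~\eqref{eq:dominate}. Adding $\EE\|P_{E_i}g\|^2\le2k_i$, we get
\begin{equation}\label{eq:avg}
\EE\dist^2\big(g,\partial f_i(x+U_{<l})\big)\lesssim k_l .
\end{equation}
Define the convex function $F_{i,l}(z)=\EE f_i(z+U_{<l})$. It has three properties.

\begin{itemize}
\item[(a)] $0\le F_{i,l}\le C\Gamma_i$ on $S_l$. This holds because $x+U_{<l}\in\Omega$ for $x\in S_l$.

\item[(b)] $\EE\dist^2(g,\partial F_{i,l}(x))\lesssim k_l$ for $x\in S_l$. Let $v$ be the point of $\partial f_i(x+U_{<l})$ nearest to $g$. Averaging the subgradient inequality over $U_{<l}$ shows that $\EE[v\mid g]\in\partial F_{i,l}(x)$. Jensen's inequality and Eq.~\eqref{eq:avg} give the claim.

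\item[(c)] $|F_{i,l+1}(x')-F_{i,l}(x)|\lesssim\tau_l$ if $l<m$, $x\in S_l$, $x'\in S_{l+1}$ and $\|x-x'\|\le2\eps_l$. Put $X=x+U_{<l}$ and $X'=x'+U_{<l+1}$, so that $\|X'-X\|\le3\eps_l$. Let $v$ and $v'$ be the points of $\partial f_i(X)$ and $\partial f_i(X')$ nearest to $g$. Then
\[
\ip v{X'-X}\le f_i(X')-f_i(X)\le\ip{v'}{X'-X}.
\]
Since $\EE\ip g{X'-X}=0$, we may replace $v$ and $v'$ by $v-g$ and $v'-g$ when taking expectations. By Eq.~\eqref{eq:avg}, both outer expectations have absolute value $O(\eps_l\sqrt{k_{l+1}})$.
\end{itemize}

\textbf{Step 4: blending.} For $l<m$, let $s_l=\Gamma_{l+1}/\Gamma_l$. Define probability weights by
\[
w_{0,0}=1,\qquad w_{i,l+1}=s_l^2\,w_{i,l}\quad(i\le l),\qquad w_{l+1,l+1}=1-s_l^2,
\]
and set $F_l=\sum_{i\le l}w_{i,l}F_{i,l}$. Item 1 follows from (b), by taking the same convex combination of subgradients.

By induction, $\sum_iw_{i,l}\Gamma_i\le2\Gamma_l$, since
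\[
2s_l^2\Gamma_l+(1-s_l^2)\Gamma_{l+1}=(2s_l+1-s_l^2)\Gamma_{l+1}\le2\Gamma_{l+1}.
\]
So (a) gives $0\le F_l\lesssim\Gamma_l$ on $S_l$. As $\Gamma_m=\tau_m$, this proves item 3. For item 2, write
\[
F_{l+1}(x')-F_l(x)=s_l^2\sum_{i\le l}w_{i,l}\big(F_{i,l+1}(x')-F_{i,l}(x)\big)+(1-s_l^2)\big(F_{l+1,l+1}(x')-F_l(x)\big).
\]
The first term is $O(\tau_l)$ by (c). The second is $O((1-s_l^2)\Gamma_l)$, and $(1-s_l^2)\Gamma_l\le2(\Gamma_l-\Gamma_{l+1})=2\tau_l$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:risk}}

\begin{proof}
Choose $A$ in Eq.~\eqref{eq:radii} at least as large as the constants in items 2 and 3 of Proposition~\ref{prop:heights}, and such that $2\EE N_{i+1}\le A\sqrt{k_{i+1}}$ for all $i\le m$.

The case $l=m+1$ follows from item 3 of Proposition~\ref{prop:basic}. Fix $l\le m$ and $\theta\in K$, and define
\[
\zeta=\sum_{i=l}^m\eps_i\Big(2\,|N_{i+1}-\EE N_{i+1}|+5A\,\big|\|P_{G_i}g\|-a_i\big|\Big).
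\]
By (T1), $\EE\zeta\lesssim\eps_l$.

\textbf{A good point near $\theta$.} Almost surely, the point
\[
p^*=\theta_l+\sum_{i=l}^mr_i(\theta,l)\,\frac{P_{G_i}g}{\|P_{G_i}g\|}
\]
is well defined, belongs to $L$, and satisfies $\|p^*-\theta\|\lesssim\eps_l$. By Eq.~\eqref{eq:telescope},
\begin{equation}\label{eq:comp}
\ip g{p^*}\ge\ip g{\theta_l}-F_l(\theta_l)+2A\Gamma_l-\zeta .
\end{equation}

\textbf{Its competitors.} Let $p$ belong to the set indexed by $(\eta,j)$ in Eq.~\eqref{eq:L}. Write $p=\eta_j+u+w$, where $u\in G_{l-1}$ comes from the balls with $i<l$ and $w$ comes from the others. Put $z=\eta_{l\wedge j}\in S_l$. Then $\|p-z-u\|\lesssim\eps_l$. Eq.~\eqref{eq:N} and the definition of $w$ give
\[
\ip g{\eta_j-z}\le\sum_{l\le i<j}2\eps_iN_{i+1},\qquad\ip gw\le\sum_{i=l}^mr_i(\eta,j)\|P_{G_i}g\|.
\]
Add these bounds, and use Eq.~\eqref{eq:telescope} together with $2\eps_i\EE N_{i+1}\le A\tau_i$. This yields
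\begin{equation}\label{eq:rival}
\ip gp\le\ip g{z+u}-F_l(z)+2A\Gamma_l+\zeta .
\end{equation}
Let $v$ be the point of $\partial F_l(\theta_l)$ nearest to $g$, so that $F_l(z)-F_l(\theta_l)\ge\ip v{z-\theta_l}$. Subtracting Eq.~\eqref{eq:comp} from Eq.~\eqref{eq:rival} gives
\begin{equation}\label{eq:affine}
\ip g{p-p^*}\le\ip{g-v}{z-\theta_l}+\ip gu+2\zeta .
\end{equation}
This inequality is affine in $(p,z,u)$. So for every $p$ in the convex hull in Eq.~\eqref{eq:L}, it holds with some $z\in\conv S_l\subseteq\Omega$ and some $u\in G_{l-1}$ that satisfy $\|p-z-u\|\lesssim\eps_l$.

\textbf{No cancellation between $z$ and $u$.} Since $z,\theta_l\in\Omega$, some $d\in D_m$ has $\|z-\theta_l-d\|\le24\eps_m$. As $u\in G_{m-1}$, item 3 of Lemma~\ref{lm:levels} gives
\[
\|d\|\le2\|d-P_{G_{m-1}}d\|\le2\|d+u\|.
\]
Also $\|d+u\|\le\|p-\theta\|+C\eps_l$. Therefore $\|z-\theta_l\|+\|u\|\lesssim\|p-\theta\|+\eps_l$.

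\textbf{The risk bound.} Put $Y=\|g-v\|+\|P_{G_{l-1}}g\|$. Proposition~\ref{prop:heights} and $\dim G_{l-1}\le k_l$ give $\EE Y^2\lesssim k_l$. By Eq.~\eqref{eq:affine} and the previous paragraph,
\[
\ip g{p-p^*}\le CY\big(\|p-\theta\|+\eps_l\big)+2\zeta .
\]
By continuity, this holds for all $p\in L$. Take $p=\hat\theta$, and apply item 1 of Proposition~\ref{prop:basic} with the point $p^*$:
\[
\|\hat\theta-\theta\|^2\lesssim\eps_l^2+\sigma Y\big(\|\hat\theta-\theta\|+\eps_l\big)+\sigma\zeta .
\]
Hence $\|\hat\theta-\theta\|^2\lesssim\eps_l^2+\sigma^2Y^2+\sigma\zeta$. Taking expectations and using $\sigma\eps_l\le\eps_l^2+\sigma^2k_l$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Suppose first that $K$ is compact. If it is a single point, take $L=K$. Otherwise carry out the construction inside the affine hull of $K$. The component of the noise orthogonal to this hull affects neither $\Pi_L$ nor the minimax risk, so we may assume that $K$ has nonempty interior. The set $L$ in Eq.~\eqref{eq:L} is a compact relaxation, and $R(L;K,\sigma)\le(\diam L)^2\lesssim\eps_0^2$. Combining this with Proposition~\ref{prop:risk} and item 4 of Lemma~\ref{lm:levels} gives $R(L;K,\sigma)\le CM(K,\sigma)$ for all $\sigma>0$.

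For unbounded $K$, fix $x_0\in K$. Let $L_j$ be the relaxation constructed for $K_j=K\cap(x_0+jB)$. The functions $\dist(\cdot,L_j)$ are convex and $1$-Lipschitz, and they vanish at $x_0$. Along a subsequence they converge locally uniformly to a function $\varphi$. Its zero set $L$ is closed and convex, and it contains $K$.

For any $y$, the points $\Pi_{L_j}(y)$ are bounded. Each of their limit points $p$ along the subsequence lies in $L$ and satisfies $\|y-p\|=\varphi(y)\le\dist(y,L)$. Hence $\Pi_{L_j}(y)\to\Pi_L(y)$. For every $\theta\in K$ and $\sigma>0$, Fatou's lemma and $M(K_j,\sigma)\le M(K,\sigma)$ now give
\[
\EE\|\Pi_L(\theta+\sigma g)-\theta\|^2\le C\,M(K,\sigma).\qedhere
\]
\end{proof}

\end{document}
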